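# Universal nonlinear responses in two-population networks of strongly coupled conductance-based neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly coupled networks of excitatory and inhibitory neurons account for the irregular firing of cortex, but in the standard theory their rates solve linear equations. We show that this limitation disappears when synapses are conductance-based, with efficacies of order $1/\log K$ for $K$ connections per cell. We study two randomly connected populations of integrate-and-fire neurons with instantaneous synapses and independent exponential transmission latencies. They are driven by several inputs whose synapses have generic, unequal amplitudes. We prove that, as $K\to\infty$, the stationary rates scale in proportion to the inputs, and that this is the only constraint on the excitatory response. Any continuous positive response with this scaling can be approximated, on compact sets of positive inputs and below saturation, by changing only the amplitude distribution of the recurrent excitatory synapses. Any finite number of ordered responses can coexist as locally attracting states. With conduction delays, the network can follow the solutions of an arbitrary smooth scalar delay recurrence, provided they correspond to positive, unsaturated firing rates. In all these states, cells fire as independent Poisson processes with a refractory period. The results hold for the spiking network on finite time intervals, without a diffusion approximation, and for open sets of parameters that do not depend on $K$.

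## I. Introduction

Cortical neurons fire irregularly, and cortical circuits behave nonlinearly. Responses to simultaneous stimuli do not add [1], and a transient stimulus can leave behind persistent activity that is at least as irregular as the background [2]. The balanced state model explains the irregularity by a cancellation of large excitatory and inhibitory currents [3,4]. That cancellation is a linear condition on the rates. A strongly coupled network in which all populations are active therefore sums its inputs linearly, and generically has a single stationary state.

Several ways around this conflict are known. Nonlinearities survive if coupling is only moderate [5,6]. Several irregular states can coexist if the connectivity is specified with a precision that increases with $K$ [7,8], or if synapses have short-term plasticity [9]. Networks with many populations become piecewise linear when some populations are silenced [10]. Spiking networks with individually designed weights can approximate general functions and dynamics [11,12]. The closest of these constructions is that of Podlaski and Machens [12], whose output is the crossing point of an excitatory and an inhibitory boundary. Each facet of their boundaries is a separately tuned neuron, so a more complex function requires more kinds of neurons. Mathematical work on strong coupling limits [13,14] concerns other models and scalings.

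Sanzeni, Histed and Brunel [15] found a different strongly coupled regime for conductance-based synapses. When efficacies scale as $1/\log K$, the mean voltage stays a finite distance below threshold and spikes are rare escapes from it. Using mean field theory and the diffusion approximation, they obtained Poisson-like firing and a response that again becomes linear at large $K$. They found nonlinearities at moderate coupling and with finite synaptic time constants, and left open the classification of the nonlinearities that such networks can produce.

Here we solve the classification problem in the strong coupling limit, for instantaneous synapses with exponential latencies. The linearity found in [15] comes from using one input and one excitatory amplitude per cell. With several inputs of generic amplitudes, two populations of statistically identical cells can approximate every continuous positive response that scales with its inputs, and can have any finite number of attracting states (Theorem 2 and Sec. VI). The approximation holds on compact sets of inputs and below saturation. The reason is that each voltage level on the way to threshold weights the inputs differently. The escape exponent of one point neuron is therefore as expressive as a wide hidden layer. Theorem 1 shows that the spiking network realizes these states, with Poisson firing, on any fixed time interval.

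## II. Models of neurons, synapses and inputs

**Membrane potential.** We measure voltage in units in which the inhibitory and excitatory reversal potentials are $0$ and $1$. The leak potential, reset and threshold satisfy $0\le E_L,V_r<\theta<1$. Between synaptic events, $\tau_L\dot V=E_L-V$. Write $L=\log K$. A spike arriving at a synapse with amplitude $w$ and reversal potential $E\in\{0,1\}$ produces the jump

$$V\to V+\frac{w}{L}(E-V).\tag{1}$$

When $V\ge\theta$ the cell fires, and it is held at $V_r$ for a time $\tau_{rp}>0$. A cell that is not refractory is called *free*.

**Connectivity.** The network has an excitatory population $E$ and an inhibitory population $I$. These and all external populations contain $N$ cells, where $N\ge K$ is otherwise arbitrary. A cell of $A\in\{E,I\}$ receives $\lfloor\gamma_AK\rfloor$ inhibitory synapses of amplitude $g_A$.

Excitation arrives through pathways $k=0,\dots,m$, with $m\ge1$. Pathway $0$ comes from $E$. Each other pathway comes either from an external population $X_k$, or from $E$ with a conduction delay $d_k>0$. The amplitudes of pathway $k$ onto $A$ are described by a nonzero, finitely supported measure $M_{Ak}$ on $(0,\infty)$: each cell receives $\lfloor M_{Ak}(\{w\})K\rfloor$ synapses of amplitude $w$.

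Excitatory synapses with the same pathway and amplitude form a *class*, and the inhibitory synapses form one more class. Presynaptic partners are drawn independently and uniformly from the source population, and are then kept fixed. Apart from $N$, no parameter depends on $K$.

**Transmission.** After the conduction delay, if there is one, each spike reaches each synapse with an independent exponential latency of mean $\tau$. The relevant rate of a population $P$ is thus

$$r_P(t)=\frac1{N\tau}\sum_{\text{spikes of }P\text{ at }s\le t}e^{-(t-s)/\tau}.$$

The number of spikes per cell in $(s,t]$ equals

$$\tau\,[r_P(t)-r_P(s)]+\int_s^tr_P .\tag{2}$$

The rate of pathway $k\ge1$ is $x_k(t)=r_{X_k}(t)$ or $x_k(t)=r_E(t-d_k)$. We write $x=(x_1,\dots,x_m)$, $x_0=r_E$ and $r=(r_E,r_I,x)$.

**Inputs and initial conditions.** The external spike trains are prescribed, as are those of $E$ and $I$ for $t\le0$. They may be any trains with interspike intervals at least $\tau_{rp}$, provided that at most $K^{-1/4}N$ cells of a population fire in any interval of length $K^{-1/2}$. At time $0$ all voltages equal $V_r$.

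A bounded Lipschitz function $r_P^*$ on $(-\infty,T]$ is *admissible* if the firing rate

$$\nu_P=r_P^*+\tau\dot r_P^*$$

stays, almost everywhere, in a compact subinterval of $(0,1/\tau_{rp})$. Every admissible function is the limiting rate of suitable prescribed trains. For example, let the cells fire in turn whenever $N\int_0^t\nu_P$ is an integer.

## III. Single neuron response at large $K$

Suppose that arrivals of class $c$ form independent Poisson processes of rates $K\lambda_c>0$. Define

$$\mu=\frac{\sum_c\lambda_cw_cE_c}{\sum_c\lambda_cw_c},\qquad H(v,p)=\sum_c\lambda_c\left[e^{pw_c(E_c-v)}-1\right].$$

The function $H(v,\cdot)$ is strictly convex and vanishes at $0$, where its slope has the sign of $\mu-v$. For $\mu<v<1$ it has one positive zero $p(v)$. We set $p(v)=0$ for $v\le\mu$ and define the *action*

$$S=\int_0^\theta p(v)\,dv.\tag{3}$$

This is the usual quasipotential of a one-dimensional jump process [16]. Shot noise is known to change firing rates substantially relative to the diffusion approximation [17,18]. Here it changes the power of $K$.

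It is convenient to use a *capped process*, which has no reset. An excitatory arrival that would take the voltage to $\theta$ or above is called a *crossing*, and leaves the voltage at $\theta$. The first crossing is the first spike of the neuron. Let $u=L^2/K$.

**Lemma 1.** *Let $\lambda$ range over a compact set of positive rate vectors with $\mu<\theta$. There is $c_0>0$ such that, for every $\epsilon>0$ and all large $K$:*

*(a) from any initial voltage, the mean number of crossings in $[s,s+t]$ is at most $tK^{1-S+\epsilon}$ if $s\ge u$;*

*(b) from $V_r$, the mean number of crossings in $[0,u]$ is at most $K^{-c_0}$;*

*(c) from any initial voltage, the probability of a crossing in $(0,u]$ is at least $K^{-S-\epsilon}$.*

The proof is in Appendix A. A free cell thus fires at rate $K^{1-S+o(1)}$, and a finite, nonzero rate requires $S=1$.

The action has an explicit form. For a cell of population $A$, the inhibitory class has $\lambda_c=\gamma_Ar_I$ and an excitatory class has $\lambda_c=M_{Ak}(\{w\})x_k$. Set

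$$Y(z)=\frac1{\gamma_Ar_I}\sum_{k=0}^mx_k\int(e^{wz}-1)\,M_{Ak}(dw),\qquad s(z)=-\frac{\log(1-Y(z))}{g_Az}.\tag{4}$$

With $z=p(1-v)$, the equation $H=0$ becomes $v/(1-v)=s(z)$. The function $s$ is a power series with positive coefficients. It increases from $s(0)=\mu/(1-\mu)$ to infinity as $Y$ increases to $1$, and $s'>0$ throughout. In particular, $p$ is Lipschitz on compact subsets of $[0,1)$.

If $\mu<\theta$, let $z_\theta>0$ solve $s(z_\theta)=\theta/(1-\theta)$. Since $p\,dv=z\,d\log(1+s)$, integration by parts gives

$$S_A(r)=-\int_0^{z_\theta}\log\big[(1-\theta)(1+s(z))\big]\,dz.\tag{5}$$

So $S_A$ is smooth in the rates and parameters wherever it is positive. The integrand vanishes at $z_\theta$, and a variation $\delta Y$ changes the action by

$$\delta S_A=-\int_0^{z_\theta}R(z)\,\frac{\delta Y(z)}z\,dz,\qquad R=\frac1{g_A(1-Y)(1+s)}>0.\tag{6}$$

The action therefore decreases with each excitatory rate and increases with $r_I$. It is zero for small $r_I$. It diverges as $r_I\to\infty$, because $s(z)\to0$ for every $z$. Hence

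$$S_A=1\quad\Longleftrightarrow\quad r_I=\Phi_A(r_E,x),$$

where $\Phi_A$ is smooth and has positive partial derivatives. Multiplying all rates by the same number does not change $S_A$, so $\Phi_A$ is homogeneous of degree one.

## IV. Asynchronous irregular activity in the spiking network

We call a vector $r$ of positive rates a *balanced state* if

$$S_E(r)=S_I(r)=1.\tag{7}$$

Write $\partial_E$ and $\partial_I$ for derivatives with respect to $r_E$ and $r_I$. A balanced state is *regular* if

$$\partial_E\Phi_I>\partial_E\Phi_E,\qquad\partial_IS_I>\partial_IS_E.\tag{8}$$

The first inequality is the analogue of the determinant condition of the classical model. The second says that a shortage of inhibition recruits inhibitory cells more strongly than excitatory ones.

**Theorem 1.** *Fix $T<\infty$ and let $K\to\infty$ in the model of Sec. II.*

*(a) Let $r_P^*$ be admissible for every population, and let the rates of the prescribed trains converge to these functions locally uniformly. Suppose that $r^*(t)$ is a regular balanced state for all $t\in[0,T]$. Then $r_E\to r_E^*$ and $r_I\to r_I^*$ in probability, uniformly on $[0,T]$.*

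*Moreover, choose any fixed numbers of cells of $E$ and of $I$ at random among those free at time $0$. Their spike trains converge in law to independent Poisson processes with dead time $\tau_{rp}$. A free cell of population $A$ has limiting hazard*

$$h_A(t)=\frac{\nu_A(t)}{1-\int_{t-\tau_{rp}}^t\nu_A}.\tag{9}$$

*In (b) and (c), all pathways $k\ge1$ are external, and their rates converge locally uniformly to constants $x_k^*\in(0,1/\tau_{rp})$.*

*(b) Every regular balanced state $(r_E^*,r_I^*,x^*)$ with rates below $1/\tau_{rp}$ is attracting, in the following sense. There are a neighborhood of $(r_E^*,r_I^*)$ and a time $t_*$, independent of $K$ and $T$, with this property: if the prescribed past of $(r_E,r_I)$ converges locally uniformly to a constant in the neighborhood, then the conclusions of (a) hold from time $t_*$ on.*

*(c) Conversely, suppose that $r_E$ and $r_I$ converge in probability to constants in $(0,1/\tau_{rp})$, uniformly on a subinterval of $[0,T]$ longer than $\tau_{rp}$. Then the limit is a balanced state.*

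The proof is in Appendices B and C. In a stationary state, Eq. (9) gives interspike intervals with coefficient of variation $1-\tau_{rp}\nu_A$, the value predicted in [15].

The solutions of Eq. (7) are invariant under a common rescaling of all rates. With a single input, every branch of solutions is therefore a straight line through the origin. If all excitatory synapses onto a cell have the same amplitude, $S_A$ depends only on the ratio of total excitation to inhibition. In that case $\Phi_A$ is linear for any number of inputs. The networks of [15] have both properties. We now remove them.

## V. Amplitude distributions generate arbitrary balance conditions

We start from a *reference network* in which excitatory and inhibitory cells have identical input statistics. Both have $\gamma_A=\gamma$ and $g_A=g$, and receive $K$ synapses of amplitude $w_k$ from pathway $k$. We assume that $w_0,\dots,w_m$ are linearly independent over the rationals, which holds for almost every choice of amplitudes. We write $S_0$ and $\Phi_0$ for the functions shared by the two populations.

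Fix any open interval $J\subset(0,\infty)$ of allowed amplitudes. An *$\epsilon$-modification* adds to $M_{E0}$ and $M_{I0}$ finitely supported positive measures on $J$, each of mass less than $\epsilon$. Each cell thus gains at most $\epsilon K$ randomly chosen recurrent excitatory synapses, and nothing else changes.

**Theorem 2.** *Let $G(r_E,x)$ be any smooth function on $(0,\infty)^{m+1}$ that is homogeneous of degree zero. Let $\mathcal C\subset(0,\infty)^{m+1}$ be compact and let $\epsilon>0$. There are an $\epsilon$-modification of the reference network, independent of $\gamma$, and a smooth function $\tilde G$ defined near $\mathcal C$, such that:*

*(a) $|\tilde G-G|+|\nabla\tilde G-\nabla G|<\epsilon$ on $\mathcal C$;*

*(b) a point $(r_E,x)\in\mathcal C$ belongs to a balanced state if and only if $\tilde G(r_E,x)=0$;*

*(c) this state is regular if and only if $\partial_E\tilde G(r_E,x)<0$.*

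To see the mechanism, put $\xi_k=x_k/(\gamma r_I)$ for $k=0,\dots,m$. In the reference network,

$$Y(z)=\sum_k\xi_k(e^{w_kz}-1).$$

For each $z$, the integrand of Eq. (5) is a nonlinear function of one weighted sum of the inputs, like the output of a hidden unit. The weights vary with $z$, that is, with the voltage reached during the escape.

Adding synapses changes how these units are combined. By Eq. (6), adding a mass $\delta$ at amplitude $w$ to pathway $0$ lowers the action by $\delta\,\psi_w(\xi)+O(\delta^2)$, where

$$\psi_w(\xi)=\xi_0\int_0^{z_\theta(\xi)}\frac{e^{wz}-1}z\,R(z,\xi)\,dz.\tag{10}$$

These functions are defined on the subthreshold region

$$\mathcal U=\Big\{\xi\in(0,\infty)^{m+1}:\ \sum_k\xi_kw_k<\frac{g\theta}{1-\theta}\Big\}.$$

**Lemma 2.** *The linear span of $\{\psi_w:w\in J\}$ is dense in $C^\infty(\mathcal U)$.*

A family indexed by one scalar, the synaptic amplitude, thus spans the functions of any number of inputs. Coefficients of both signs are available with excitatory synapses alone, because synapses onto $E$ and onto $I$ enter $S_I-S_E$ with opposite signs. Lemma 2 and Theorem 2 are proved in Appendix D.

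## VI. Nonlinear summation, persistent activity and population dynamics

We now combine the two theorems. Throughout this section, $\gamma$ is taken large enough to keep the inhibitory population below saturation. This is always possible. If $r_I^*=\Phi_I(r_E^*,x^*)$, Euler's identity for homogeneous functions gives

$$\nu_I=\nu_E\,\partial_E\Phi_I+\sum_{k\ge1}(x_k^*+\tau\dot x_k^*)\,\partial_k\Phi_I .\tag{11}$$

When $r_E^*$ and $x^*$ are admissible, this is bounded, bounded away from zero, and proportional to $1/\gamma$. Changing $\gamma$ affects neither the excitatory rate of a balanced state nor its regularity.

**Corollary 1 (responses and multistability).** *Let all pathways $k\ge1$ be external, and let $\Omega\subset(0,1/\tau_{rp})^m$ be compact. Let $0<f_1<\dots<f_n$ be continuous functions on $(0,\infty)^m$, homogeneous of degree one, with $f_n<1/\tau_{rp}$ on $\Omega$. For every $\epsilon>0$ there is one $\epsilon$-modification that has, for every $x\in\Omega$, $n$ distinct regular balanced states with*

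$$|r_E-f_l(x)|<\epsilon,\qquad l=1,\dots,n.$$

*Each is an attracting state of the spiking network, with Poisson firing, in the sense of Theorem 1(b).*

*Proof.* By approximation on the simplex, we may assume that the $f_l$ are smooth. Insert the midpoints of consecutive functions to obtain $\hat f_1<\dots<\hat f_{2n-1}$, and take

$$G=-\prod_{l=1}^{2n-1}\log\frac{r_E}{\hat f_l(x)}.$$

Its zeros in $r_E$ are simple, and $\partial_EG<0$ at those of odd index, which are the original $f_l$. Both properties survive a small $C^1$ perturbation on a compact neighborhood of the zeros with $x\in\Omega$. Apply Theorem 2 with a sufficiently small tolerance. ∎

By Theorem 1(c), all stationary limits with both populations active and unsaturated satisfy the scale-invariant Eq. (7). Corollary 1 shows that, up to uniform approximation, there is no other restriction on a continuous branch of excitatory responses.

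If one input is a constant background, scale invariance says nothing about the dependence on the others. Every continuous function of the remaining inputs, with values in $(0,1/\tau_{rp})$, can then be approximated on compact sets. Examples are products, divisive normalization and a graded exclusive-or.

A stimulus can also move the network between coexisting states without interrupting its irregular activity.

**Corollary 2 (persistent activity).** *With three external inputs, there is a modification with the following property. It has two attracting states at the same constant input, and a transient change of the input takes the spiking network from one to the other. The conclusions of Theorem 1(a) hold before, during and after the stimulus.*

*Proof.* Fix $x_3<1/(3\tau_{rp})$, and put $y=\log(r_E/x_3)$ and $\chi_k=\log(x_k/x_3)$. Take the cusp

$$G=-(y^3+\chi_1y+\chi_2).$$

Along the curve $\chi_1=1-2y^2$, $\chi_2=y^3-y$, $-1\le y\le1$, we have $G=0$ and $\partial_yG=-(1+y^2)<0$. Both ends of the curve have the input $(\chi_1,\chi_2)=(-1,0)$.

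If $\tilde G$ is close enough to $G$, the implicit function theorem gives a smooth path of regular balanced states over the same input loop. It leads from $y\approx-1$ to $y\approx1$. Traversed slowly enough, this path is admissible. Apply Theorem 1. ∎

Finally, recurrent pathways with conduction delays feed the response back into itself.

**Corollary 3 (dynamics).** *Let pathways $1,\dots,n$ be recurrent, with delays $d_k$, and let pathway $n+1$ be external with a constant admissible rate. Let $f$ be positive and $C^1$ on $(0,\infty)^n$. Consider the admissible functions $y$ that satisfy*

$$y(t)=f\big(y(t-d_1),\dots,y(t-d_n)\big),\qquad0\le t\le T,\tag{12}$$

*and for which $y+\tau\dot y$ lies in a given compact subinterval of $(0,1/\tau_{rp})$. For every $\epsilon>0$, one $\epsilon$-modification follows all of them. That is, from a suitable prescribed past, $\sup_{[0,T]}|r_E-y|<\epsilon$ with probability tending to one, and firing is Poisson as in Theorem 1(a).*

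*Proof.* Approximate $f$ in $C^1$ by a smooth function, and extend this to a function $\hat f(x)$ of degree one using the background input. Apply Theorem 2 to $G=\log(\hat f/r_E)$. We obtain a regular branch $r_E=\tilde f(x_1,\dots,x_n)$, arbitrarily close to $f$ in $C^1$ on a neighborhood of the relevant compact set.

Let $d=\min d_k$. Add to $y$ a small multiple of a fixed smooth function supported in $(-d,0]$, so that Eq. (12) with $\tilde f$ holds at $t=0$. Continue the resulting function $r_E^*$ by that equation. It is Lipschitz.

The functions $y$ have a common Lipschitz constant. The chain rule and induction over intervals of length $d$ then show that $r_E^*-y$ and its derivative are uniformly small. Hence $r_E^*$ is admissible, and so is $r_I^*=\Phi_I(r_E^*,x^*)$ by Eq. (11). Apply Theorem 1(a). ∎

Generic scalar observations of generic flows on compact manifolds obey equations of the form (12) [19]. The class therefore includes oscillatory and chaotic signals.

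In all three corollaries, the strict inequalities and the implicit function theorem allow small changes of every amplitude, every in-degree and the threshold. The conclusions thus hold on open sets of these parameters that do not depend on $K$. In particular, the final network need not have rationally independent amplitudes.

## VII. Discussion

We have shown that strong coupling and Poisson firing do not force a network to be linear. With conductance-based synapses of order $1/\log K$, the simplest excitatory–inhibitory architecture can approximate any scale-invariant response below saturation. It needs no plasticity, no silent population and no structure in the choice of partners. The function is stored in a histogram of synaptic amplitudes.

| Model | Balance condition | Response to several inputs | Isolated states with both populations active |
|---|---|---|---|
| Current-based, efficacy $1/\sqrt K$ [3] | Linear | Linear | At most 1 |
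| Conductance-based, $1/\log K$, one excitatory amplitude per cell | Linear | Linear | At most 1 |
| Several amplitudes, Gaussian approximation of [15] | Cubic | Algebraic, of bounded degree | At most 9 |
| Several amplitudes, exact | Eq. (7) | Dense among continuous positive homogeneous functions | Unbounded |

*Table I. Strong coupling limits of networks with two populations and static synapses.*

The third row explains why universality cannot be seen in the approximation used in [15]. Let $m_j=\sum_c\lambda_cw_c^j$, summed over excitatory classes, and let $\lambda_I$ be the inhibitory rate. With $B=m_1+g\lambda_I$, that approximation replaces $S=1$ by

$$(\theta B-m_1)^2B=g^2\lambda_I(m_2\lambda_I+m_1^2).$$

Two such cubic equations have at most nine isolated solutions, by Bézout's theorem. The exact action depends on all moments of the amplitude distribution.

The theory distinguishes two manipulations that are equivalent tests of linearity in the classical model. Scaling all inputs together should scale the response. Combining pathways with different amplitudes need not give the sum of their separate effects. A response proportional to overall input strength is thus not evidence of linear summation.

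The results have several limits.

- **Synaptic kinetics.** Synapses are instantaneous. For a fixed synaptic decay time and rates of order one, the analysis of [15] predicts a different large-$K$ regime, with a linear response.
- **Latencies.** They are exponential and are redrawn for every spike. The stability proof uses the fact that some feedback arrives arbitrarily early.
- **Size of $K$ and tolerances.** We give no bound on the $K$ needed for a given target, and we expect convergence to be logarithmically slow. The parameter tolerance is independent of $K$, but can be very small for a complicated target. We therefore make no claim that complicated functions are reachable at cortical values of $K$.
- **Scope of attraction.** It is proved locally and on fixed time intervals.

We also do not address the small subthreshold variance of asynchronous conductance-based networks [20,21]. How much of the nonlinearity described here survives with realistic synaptic kinetics and correlated inputs remains open.

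## Appendix A: Escape estimates for single neurons

In the appendices, $c$ and $C$ used as constants are positive, independent of $K$, and may change from line to line.

### 1. Proof of Lemma 1

Let $\hat p\ge0$ be Lipschitz on $[0,(1+\theta)/2]$, and put $W(v)=\exp\big(L\int_0^v\hat p\big)$. The jump (1) multiplies $W$ by $\exp[\hat p(v)w(E-v)+O(1/L)]$. The leak changes $\log W$ at speed $O(L)$. Without the cap, the generator $\mathcal G$ therefore satisfies

$$\mathcal GW(v)=KW(v)\,\big[H(v,\hat p(v))+O(1/L)\big],\qquad0\le v\le\theta.\tag{A1}$$

This estimate and those below are uniform over the compact set of rates.

**Upper bounds.** Take $\hat p=(1-\delta)p$ with $\delta$ small. By strict convexity, $H(v,\hat p(v))\le-c$ on $[\mu+\delta,\theta]$. For $v\le\mu+\delta$ we have $W\le K^{C_1\delta}$, with $C_1$ independent of $\delta$. The cap can only lower $W$. For the capped process we thus have $\mathcal GW\le-cKW+CK^{1+C_1\delta}$, and so

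$$\mathbb EW(V_t)\le e^{-cKt}W(V_0)+CK^{C_1\delta}.$$

A crossing can only start from $v\ge\theta-C/L$, where $W(v)\ge cW(\theta)=cK^{(1-\delta)S}$. By Markov's inequality, the mean crossing rate at time $t$ is at most

$$CK\left[e^{-cKt}\frac{W(V_0)}{W(\theta)}+K^{C_1\delta-(1-\delta)S}\right].\tag{A2}$$

For $t\ge u$ the first term is smaller than every power of $K$. Taking $\delta$ small gives (a).

For (b), fix $\delta$ so small that the exponent in the second term is uniformly negative, and integrate (A2) over $[0,u]$. The first term contributes at most $CK^{-(1-\delta)\int_{V_r}^\theta p}$, and $\int_{V_r}^\theta p$ is bounded away from zero.

**Lower bound.** Take $\hat p=p+\delta$. Then $H(v,\hat p(v))\ge c$ on all of $[0,\theta]$, including $v\le\mu$. Let $\zeta$ be the first crossing time, and leave that last jump uncapped. By (A1), $e^{-cKt}W(V_t)$ stopped at $\zeta$ is a submartingale, after decreasing $c$. Therefore

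$$1\le W(V_0)\le CK^{S+\delta}\left[\mathbb P(\zeta\le u)+e^{-cL^2}\right].$$

Taking $\delta<\epsilon$ gives (c). ∎

### 2. Loss of memory within a short window

We generate arrivals of class $c$ from independent unit Poisson measures $\Pi_c$ on the quadrant of times and heights. A point is used if its height is below the current arrival rate [22].

The jump maps and the leak preserve the order of voltages. Excitatory arrivals never lower the voltage, and inhibitory ones never raise it. Consequently, raising the initial voltage, raising the excitatory rates or lowering the inhibitory rate raises the capped process pathwise and preserves all its crossings. We call this the *comparison property*.

Fix $0<\beta\le1/50$ and set

$$\Delta=K^{-1+2\beta},\qquad\ell=K^{-1+\beta},\qquad\eta=K^{-3\beta}.$$

The *lower process* starts at $0$. Its excitatory rates are $(1-\eta)K\lambda_c$ and its inhibitory rate is $(1+\eta)K\lambda_I$. The *upper process* starts at $\theta$, with the signs of $\eta$ reversed. Let $F^-$ be the event that the lower process crosses in $(\ell,\Delta]$. Let $F^+$ be the event that the upper process crosses in $(\ell,\Delta+\ell]$. By comparison, $F^-\subset F^+$.

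**Lemma 3.** *Uniformly on compact sets of positive rates with $S\ge1/2$,*

$$q:=\mathbb P(F^-)=\Delta K^{1-S+o(1)},\qquad\mathbb P(F^+)=(1+o(1))\,q.$$

*Proof.* Lemma 1(a) bounds $q$ from above. Lemma 1(c) and the Markov property give

$$q\ge1-(1-K^{-S-\epsilon})^{\lfloor(\Delta-\ell)/u\rfloor}.$$

This matches the upper bound because $K^{-S}\Delta/u\to0$. In particular $q\ge K^{-C}$. We may therefore discard events whose probability is smaller than every power of $K$, and we call them negligible. We pass from $F^+$ to $F^-$ in three steps.

First, a crossing in $(\Delta,\Delta+\ell]$ has probability at most $\ell K^{1-S+o(1)}=o(q)$.

Second, replace the upper rates by the lower ones on $[0,\Delta]$. If there are $n$ arrivals, the logarithm of the likelihood ratio is $O(\eta(n+K\Delta))$. Outside a negligible event $n\le CK^{2\beta}$, so the ratio is $1+O(K^{-\beta})$.

Third, compare the initial voltages $\theta$ and $0$ under the same arrivals. Each arrival multiplies their difference by at most $1-c/L$, and neither the leak nor the cap increases it. Outside a negligible event, the difference is at most $\exp(-cK^\beta/L)$ after time $\ell/2$.

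Now give the process started at $0$ one extra arrival of a fixed excitatory class, at a uniform time in $(\ell/2,\ell)$. This raises it by at least $c/L$ or takes it to the cap. It then lies above the other process, and crosses whenever the other does.

A Poisson process with one such extra point has density $n'/\mathbb En'$ with respect to the original law, where $n'$ counts the points of that class in $(\ell/2,\ell)$. Since $\mathbb En'\ge cK^\beta$, this density is at most $1+K^{-\beta/3}$ outside an event that is negligible under both laws. The crossing probability from $\theta$ is thus at most $(1+o(1))q$. ∎

## Appendix B: Reduction of the spiking network

### 1. Almost all cells receive the population rates

Let $Q_{jc}(t)$ count the spikes that are waiting out their latency at the class-$c$ synapses of cell $j$. Arrivals occur at rate $Q_{jc}(t-)/\tau$. We generate them from Poisson measures $\Pi_{jc}$ that are independent across cells and classes. Let $\lambda_c(t)$ be the rates of Sec. III evaluated at $r(t)$.

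**Lemma 4.** *With probability tending to one, the graph has the following property. The expected fraction of cells for which*

$$\left|\frac{Q_{jc}(t)}{\tau K}-\lambda_c(t)\right|<K^{-1/6}\tag{B1}$$

*fails for some $c$ and some $t\in[0,T]$ is $O(K^{-3/10})$.*

*Proof.* Fix a class and a function $f$ from its source population to $[0,1]$. By Hoeffding's inequality, the average of $f$ over the partners of a given cell differs from the population average by more than $K^{-1/5}$ with probability at most $2e^{-cK^{3/5}}$. These events are independent across cells.

Consider all $f$ whose values are multiples of $1/K$. The probability that one of them has more than $NK^{-1/2}$ deviating cells is at most

$$(K+1)^N\,2^N\,\big(2e^{-cK^{3/5}}\big)^{N/\sqrt K}\to0.$$

By rounding, we may assume that for *every* $f$ at most $NK^{-1/2}$ cells deviate by more than $2K^{-1/5}$. In particular, $f$ may depend on the graph and on the dynamics.

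Let $\rho_l(t)=\tau^{-1}\sum_{s\le t}e^{-(t-s)/\tau}$ be the filtered train of source cell $l$, with spike times shifted by the conduction delay. On $[0,T]$, the functions $e^{t/\tau}\rho_l(t)$ are nondecreasing, and they are uniformly bounded because of refractoriness.

Choose $O(K^{1/5})$ times such that the population average of these functions increases by at most $K^{-1/5}$ on each intervening open interval. Apply the graph property to the values and left limits at these times, and use monotonicity in between. Apart from $O(K^{-3/10}N)$ cells, the partner average of $\rho_l(t)$ is within $O(K^{-1/5})$ of the population average for all $t\le T$.

Finally, put $Z=Q_{jc}-\tau\sum_l\rho_l$, with the sum over the partners of $j$. An entering spike increases both terms by one. Writing $D_{jc}$ for the arrival count, we have

$$dZ=-Z\,dt/\tau-(dD_{jc}-Q_{jc}\,dt/\tau).$$

Hence $e^{t/\tau}Z$ is a martingale. The initial value $Z(0)$ is a centered sum of independent Bernoulli variables with variance $O(K)$, and $\mathbb EQ_{jc}(t)=O(K)$. Doob's inequality gives $\mathbb P(\sup_t|Z|>K^{4/5})=O(K^{-3/5})$. The two estimates prove the lemma. ∎

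From now on we fix such a graph.

### 2. Spikes in successive windows

Let $b_A(t)$ be the fraction of free cells of $A$, and let $n_A(t)$ be its number of spikes per cell in $(0,t]$. Let $\sigma\le T$ be a stopping time before which two conditions hold:

- $r(t)$ lies in a fixed compact set of positive vectors on which $S_E,S_I\ge1/2$;
- $b_E,b_I\ge b$, for a fixed $b>0$.

Take $c_0$ from Lemma 1 for a neighborhood of this compact set, and put $\beta=\min(c_0/6,1/50)$.

Divide time into windows $(t_n,t_{n+1}]$, with $t_n=n\Delta$. For $t_n<\sigma$, let $F_{jn}^\pm$ be the events of Lemma 3, built from the rates $\lambda(t_n)$ and the measures $\Pi_{jc}$ after $t_n$. Given the past at $t_n$, these events are independent across cells. For $j\in A$, the conditional probability of $F_{jn}^-$ is

$$q_n^A=\Delta K^{1-S_A(r(t_n))+o(1)}.\tag{B2}$$

**Lemma 5.** *The following statements hold in probability, for $\{A,A'\}=\{E,I\}$ and every $\epsilon>0$.*

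*(a) All but a vanishing fraction of cells obey this rule in every window completed by $\sigma$: the cell fires if and only if it is free at $t_n$ and $F_{jn}^-$ occurs.*

*(b) $\sup_{t\le\sigma}\big|n_A(t)-\sum_{t_n<t}b_A(t_n)q_n^A\big|\to0$.*

*(c) The number of spikes per cell that $A$ emits up to $\sigma$, at times when $S_A>\min(1,S_{A'})+\epsilon$, tends to zero.*

*(d) The total time before $\sigma$ during which $S_A<1-\epsilon$ tends to zero.*

*Proof.* Call a cell *exceptional* from the first time at which one of two things happens: (B1) fails, or the cell fires within $2\Delta$ after time $0$ or after the end of a refractory period. Let $\sigma'$ be the first of these three times:

- $\sigma$;
- the time when more than $K^{-5\beta}N$ cells are exceptional;
- the time when more than $K^{-4\beta}N$ spikes have been emitted in one window.

**Comparison.** Before $\sigma'$, the vector $r$ changes by $O(K^{-4\beta})$ in any time $2\Delta$. For the prescribed trains this follows from the assumption in Sec. II. Over such an interval, the arrival rates of a nonexceptional cell stay within a factor $1\pm\eta$ of the initial values $K\lambda_c$. Up to $\sigma'$, the comparison property gives two implications for such a cell.

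(i) If it fires in $(t_n+\ell,t_{n+1}+\ell]$, then it has been free since $t_n$, and $F_{jn}^+$ occurs.

(ii) If it is free at $t_n$ and $F_{jn}^-$ occurs, then it fires in $(t_n,t_{n+1}]$.

**The stopping times agree.** Start a capped process with the upper rates from $V_r$, at time $0$ or at the end of a refractory period. By the strong Markov property of the Poisson measures and Lemma 1(a,b), it crosses within $2\Delta$ with probability at most $K^{-c_0}+K^{-1/4}$. Each cell has a bounded number of such starting times.

Together with Lemma 4, this shows that the expected number of exceptional cells at $\sigma'$ is $O(K^{-6\beta}N)$. With probability tending to one, that number is at most $K^{-5\beta}N$.

By (i), the number of spikes in a window is at most the number of exceptional cells plus the numbers of events $F_{j,n-1}^+$ and $F_{jn}^+$. Each such event has conditional probability at most $K^{-1/4}$. Since $N\ge K$, the binomial tail bound and a union bound over windows show that all these counts are at most $K^{-5\beta}N$ with probability tending to one. Thus $\mathbb P(\sigma'=\sigma)\to1$. Below, all sums are restricted to $t_n<\sigma'$.

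**A bound on the total hazard.** Let $B_n$ be the set of cells of $A$ that are free and nonexceptional at $t_n$, and put

$$Z_n=\frac1N\sum_{j\in B_n}\mathbf 1_{F_{jn}^-}.$$

Its conditional mean is $|B_n|q_n^A/N\ge bq_n^A/2$, and its conditional variance is at most $q_n^A/N$.

By (ii), a cell contributes to $N\sum_nZ_n$ at most its number of spikes plus one. The extra term covers the window in which it becomes exceptional or $\sigma'$ occurs. Spike counts are bounded by refractoriness, so

$$\mathbb E\sum_nq_n^A\le C.\tag{B3}$$

**Conclusions.** By Lemma 3 and (B3), only a vanishing fraction of cells ever experience $F_{jn}^+\setminus F_{jn}^-$. Consider any other cell that is never exceptional. If it fires in $(t_n+\ell,t_{n+1}+\ell]$, then by (i) it is free at $t_n$ and $F_{jn}^-$ occurs. By (ii) and refractoriness, that spike lies in $(t_n,t_{n+1}]$. Together with (ii), this proves (a).

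By (a) and the bounded contribution of each cell, $n_A(t)-\sum_{t_n<t}Z_n\to0$ uniformly. The martingale obtained by centering the $Z_n$ has variance $O(1/N)$, and $|B_n|/N=b_A(t_n)+O(K^{-5\beta})$. With (B3), this proves (b).

The actions vary by $o(1)$ within a window. By (B2), every window relevant to (c) has $q_n^A\le K^{-\epsilon/2}(\Delta+q_n^{A'})$. The windows with this property are determined at their left endpoints. By (B3), the expected sum of $Z_n$ over them tends to zero, and (c) follows from (a).

Every window relevant to (d) has $\Delta\le K^{-\epsilon/2}q_n^A$. Hence (B3) also gives (d). ∎

## Appendix C: Proof of Theorem 1

### 1. Geometry near a regular trajectory

We treat (a) and (b) together. We may assume that $x\to x^*$ uniformly in probability. For external pathways this is a hypothesis. For delayed pathways it follows by applying the argument successively on $[0,d]$, $[0,2d]$, and so on, where $d=\min d_k$.

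Introduce the errors

$$y_1=r_E-r_E^*(t),\qquad y_2=r_I-\Phi_I(r_E,x^*(t)).$$

For a small $\rho>0$, independent of $K$, four facts hold in the tube $|y_1|,|y_2|\le\rho$. The actions are evaluated at $x^*(t)$.

(G1) $S_I-1$ has the sign of $y_2$. This follows from the definition of $\Phi_I$.

(G2) If $y_1<0$ and $y_2\le0$, then $S_E<1$. Indeed, the first inequality in (8) gives $r_I\le\Phi_I<\Phi_E$.

(G3) If $y_1>0$, then $S_E>\min(1,S_I)$. In this case $\Phi_E<\Phi_I$. If $r_I>\Phi_E$, then $S_E>1$. At $r_I=\Phi_E$ we have $S_I<1=S_E$. By the second inequality in (8), $S_I-S_E$ stays negative as $r_I$ is lowered from there.

(G4) Between spikes, $\dot y_1,\dot y_2\le-\kappa$ almost everywhere, for some $\kappa>0$. Indeed, $\tau\dot r_A=-r_A$ between spikes, and Euler's identity gives

$$\tau\dot y_1=-y_1-\nu_E,\qquad\tau\dot y_2=-y_2-\sum_{k\ge1}(x_k^*+\tau\dot x_k^*)\,\partial_k\Phi_I.$$

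By admissibility, both right-hand sides are uniformly negative for small $\rho$.

By compactness, (G1) holds with a uniform margin when $|y_2|\ge\epsilon$. The same is true of (G2) and (G3) when $|y_1|\ge\epsilon$. With these margins, the three facts remain valid when $x^*$ is replaced by $x$, and when $y_2\le0$ is replaced by $y_2\le o(1)$.

Let $\sigma$ be the first time at which $y$ leaves the tube or $|x-x^*|>\rho$, or $T$ if neither happens. By Eq. (2), before $\sigma$ the refractory fraction of $A$ is within $C\rho$ of $\int_{t-\tau_{rp}}^t\nu_A$. In (b), we take the initial neighborhood inside the tube so that this holds from time $0$. The integral is bounded away from $1$, so Lemma 5 applies if $\rho$ is small.

### 2. Convergence of the rates

Below, $o(1)$ means uniformly small in probability. Let $\delta$ be the limit of $\max(|y_1(0)|,|y_2(0)|)$. It is zero in (a), and as small as we wish in (b).

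**Upper bounds.** Only excitatory spikes raise $y_1$. Only inhibitory spikes raise $y_2$, because $\partial_E\Phi_I>0$. Each upward jump has size $1/(N\tau)$, and almost surely no two occur together.

By (G3) and Lemma 5(c), the upward jumps of $y_1$ made while $y_1\ge\epsilon$ sum to $o(1)$. By (G1), the same holds for $y_2$. Integrate (G4) from the last time at which the coordinate was below $\epsilon$, or from $0$ if there is no such time. Since $\epsilon$ is arbitrary,

$$y_i(t)\le(\delta-\kappa t)_++o(1),\qquad t\le\sigma,\quad i=1,2.\tag{C1}$$

**Lower bounds.** The coordinate $y_1$ decreases at speed at most $C$. Suppose that $y_1(t)<-2\epsilon$ at a time $t\le\sigma$ with $t\ge\delta/\kappa+\epsilon/C$. Then $y_1<-\epsilon$ throughout $[t-\epsilon/C,t]$. On this interval, (C1) and (G2) keep $S_E$ below $1$ by a fixed margin. By Lemma 5(d), this has vanishing probability. Hence $y_1=o(1)$ on $[t',\sigma]$ for every $t'>\delta/\kappa$.

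On such intervals $y_2=r_I-r_I^*+o(1)$, and $r_I-r_I^*$ also decreases at bounded speed. The same argument, with (G1) in place of (G2), gives $y_2=o(1)$ on $[t',\sigma]$ for every $t'>\delta/\kappa$.

**The initial interval.** For $t\le\min(t',\sigma)$, Eq. (C1) and the bounded speeds of decrease of $r_E$ and $r_I$ give

$$|y_1|+|y_2|\le C(\delta+t')+o(1).$$

For small $\delta$ and $t'$, this is less than $\rho/2$. Thus $\sigma=T$ with probability tending to one. In (a), $t'$ is arbitrarily small and the rates converge on all of $[0,T]$. In (b), they converge on $[t',T]$, and none of the constants that determine $\delta$ and $t'$ depends on $T$.

### 3. Convergence of the spike trains

Take $t_*=0$ in (a) and $t_*=t'+\tau_{rp}$ in (b). By Eq. (2), uniformly on $[t_*,T]$,

$$b_A(t)\to1-\int_{t-\tau_{rp}}^t\nu_A,\qquad n_A(t)-n_A(t_*)\to\int_{t_*}^t\nu_A.$$

The first limit is continuous and positive. Lemma 5(b) therefore gives

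$$\sum_{t_*\le t_n<t}q_n^A\to\int_{t_*}^th_A.\tag{C2}$$

Also $\max_nq_n^A\to0$.

The chosen cells are distinct with probability tending to one. Let $A_j$ be the population of cell $j$, and let $\phi_j\ge0$ be continuous. By conditional independence, the partial products over $t_n\ge t_*$ of

$$\prod_j\frac{\exp\big(-\phi_j(t_n)\mathbf 1_{F_{jn}^-}\big)}{1-q_n^{A_j}\big(1-e^{-\phi_j(t_n)}\big)}$$

form a martingale of mean one. Stop it at $\sigma$, or when a sum in (C2) exceeds $1+\int_{t_*}^Th_A$. It is then bounded, and early stopping has vanishing probability. By (C2),

$$\mathbb E\exp\Big(-\sum_{j,n}\phi_j(t_n)\mathbf 1_{F_{jn}^-}\Big)\to\exp\Big(-\sum_j\int_{t_*}^T(1-e^{-\phi_j})\,h_{A_j}\Big).$$

So the times of the events $F_{jn}^-$ converge to independent Poisson processes with intensities $h_{A_j}$.

By Lemma 5(a), the spike trains are obtained from these times by deleting those that fall in refractory periods, up to timing errors $O(\Delta)$. This operation is continuous unless two points are exactly $\tau_{rp}$ apart, which has probability zero in the limit. This completes the proof of (a) and (b).

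### 4. Necessity of balance

Suppose that the rates converge to constants $r^*$ on $[t_0-\tau_{rp},t_0+h]$, with $h>0$. By Lemma 4, all but a vanishing fraction of cells have arrival rates within a factor $1\pm\epsilon$ of the limiting ones on $[t_0,t_0+h]$.

Suppose that $S_A(r^*)>1$. Bound a cell from above by capped processes with constant rates and action greater than $1$. Start one from $\theta$ at $t_0$, and one from $V_r$ at the end of each refractory period. By Lemma 1(a,b), the cell fires in $(t_0+u,t_0+h]$ with vanishing probability. But by Eq. (2) the number of spikes per cell in that interval tends to $hr_A^*>0$, a contradiction.

Suppose that $S_A(r^*)<1$. Bound the cell from below by a capped process with constant rates and action in $(0,1)$. By Lemma 1(c) and the Markov property, a cell that is free at $t_0$ fires within a time $o(1)$, with probability tending to one. The free fraction tends to $1-\tau_{rp}r_A^*>0$. Hence $r_A$ rises by a fixed amount in a vanishing time, again a contradiction. This proves (c). ∎

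## Appendix D: Density of the amplitude perturbations

### 1. Proof of Lemma 2

We argue by duality, as Cybenko did for sigmoidal networks [23]. The continuous linear functionals on $C^\infty(\mathcal U)$ are the distributions with compact support in $\mathcal U$. By the Hahn–Banach theorem, it suffices to show that such a distribution vanishes if it annihilates every $\psi_w$ with $w\in J$. We absorb the positive factor $\xi_0$ of Eq. (10) into the distribution and call the result $\mathcal T$.

**Separating the voltage levels.** Since $Y(z)$ has the sign of $z$, the function $s$ is positive for all real $z$ with $Y(z)<1$. Its singularity at $z=0$ is removable. Hence $R(z,\xi)$ is real analytic on $\{Y<1\}$, a set that contains all $z\le0$. The formula

$$\Lambda(\phi)=\mathcal T\left[\int_0^{z_\theta(\xi)}\phi(z)R(z,\xi)\,dz\right]$$

defines a continuous functional on $C^\infty(\mathbb R)$.

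This functional vanishes on $(e^{wz}-1)/z$ for $w\in J$, and its value there is an entire function of $w$. Expanding in $w$ shows that $\Lambda$ vanishes on all polynomials. Polynomials are dense in $C^\infty(\mathbb R)$, so $\Lambda=0$.

Let $z_*>0$ be a lower bound for $z_\theta$ on a neighborhood of the support of $\mathcal T$. Taking $\phi$ supported in $(0,z_*)$ gives $\mathcal T[R(z,\cdot)]=0$ on that interval. This is an analytic function of $z$ on $(-\infty,z_*)$. Therefore

$$\mathcal T[R(z,\cdot)]=0\qquad\text{for all }z<0.\tag{D1}$$

**Separating the pathways.** Write $|\xi|=\sum_k\xi_k$. For $t\in\mathbb C^{m+1}$ and $\zeta\in\mathbb C$, define

$$B(t,\xi)=1+|\xi|-\sum_k\xi_kt_k,\qquad\mathcal F(\zeta,t)=\mathcal T\left[\frac1{B\,(g-\zeta\log B)}\right].$$

Because $\mathcal T$ has compact support, $\mathcal F$ is holomorphic near the origin. At $t_k=e^{w_kz}$ we have $B=1-Y(z)$. By Eqs. (4), (6) and (D1),

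$$\mathcal F(1/z,e^{w_0z},\dots,e^{w_mz})=0\tag{D2}$$

for all sufficiently negative $z$.

Expand $\mathcal F=\sum_\alpha c_\alpha(\zeta)t^\alpha$ over multi-indices $\alpha$. Suppose that some $c_\alpha$ is not identically zero. The numbers $\alpha\cdot w=\sum_k\alpha_kw_k$ are distinct, by rational independence, and only finitely many lie below any bound. Among the nonzero coefficients there is thus a unique index $\alpha^*$ that minimizes $\alpha\cdot w$. Every other nonzero coefficient has an exponent that is larger by at least some $\omega>0$.

Divide (D2) by $e^{z\,\alpha^*\cdot w}$. The Cauchy estimates for the coefficients give

$$c_{\alpha^*}(1/z)=O(e^{\omega z}),\qquad z\to-\infty.$$

A nonzero holomorphic function cannot vanish faster than every power at $\zeta=0$. This contradiction shows that $\mathcal F\equiv0$.

**Recovering the distribution.** Set $\zeta=0$ and expand $1/B$ in powers of $t$. We obtain

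$$\mathcal T\left[\frac1{1+|\xi|}\left(\frac{\xi}{1+|\xi|}\right)^{\alpha}\right]=0\qquad\text{for every }\alpha.$$

The map $\xi\mapsto\xi/(1+|\xi|)$ is a diffeomorphism from $\mathcal U$ onto an open set, and polynomials are dense in the smooth functions on any open set. Hence $\mathcal T=0$. ∎

### 2. Proof of Theorem 2

We regard all actions as functions of $\xi$, so that $\gamma$ does not appear. Since $G$ has degree zero, $G(r_E,x)=G(\xi)$. Define on $\mathcal U$

$$D=G+S_0-1.$$

On the surface $S_0=1$ we have $D=G$. Everywhere in $\mathcal U$ we have $\partial_ID=\partial_IS_0>0$, because $G$ does not depend on $r_I$.

Let $\Sigma\subset\mathcal U$ be the compact set of vectors $\xi$ with $(r_E,x)\in\mathcal C$ and $r_I=\Phi_0(r_E,x)$. By Lemma 2, there is a finitely supported signed measure $\pi=\pi_+-\pi_-$ on $J$ such that

$$\tilde D=\int\psi_w\,\pi(dw)$$

is as close to $D$ as we wish in $C^1$, on a compact neighborhood of $\Sigma$. In particular, we may require $\partial_I\tilde D>0$ there.

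Add $\delta\pi_+$ to $M_{E0}$ and $\delta\pi_-$ to $M_{I0}$. For small $\delta>0$ this is an $\epsilon$-modification. The actions are jointly smooth in $(\delta,\xi)$, so Eq. (10) gives

$$S_I-S_E=\delta\tilde D+O(\delta^2)\tag{D3}$$

in $C^1$ on that neighborhood. By the implicit function theorem, $\Phi_E\to\Phi_0$ in $C^1$ near $\mathcal C$ as $\delta\to0$. Define

$$\tilde G(r_E,x)=\frac1\delta\Big[S_I\big(r_E,\Phi_E(r_E,x),x\big)-1\Big].$$

Since $S_E=1$ at $r_I=\Phi_E$, Eq. (D3) shows that $\tilde G$ converges in $C^1$ to $\tilde D$ evaluated at $r_I=\Phi_0$. This limit is as close to $G$ as we wish. Choosing first $\pi$ and then $\delta$ proves (a).

Statement (b) follows from the definitions of $\Phi_E$ and $\tilde G$.

For (c), Eq. (D3) and $\partial_I\tilde D>0$ give $\partial_IS_I>\partial_IS_E$ at all balanced states over $\mathcal C$, once $\delta$ is small. At a zero of $\tilde G$, differentiation gives

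$$\partial_E\tilde G=\frac{\partial_IS_I}{\delta}\,\big(\partial_E\Phi_E-\partial_E\Phi_I\big).$$

Since $\partial_IS_I>0$, the remaining inequality in (8) holds exactly when $\partial_E\tilde G<0$. ∎
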